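# Exact asymptotics of proximal augmented Lagrangian methods on semialgebraic problems without saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the double-proximal augmented Lagrangian method (DP-ALM) of Bai, Rao, Han and Sun, like that of most splitting methods, starts from a saddle point. We determine how the method behaves when there is none. The problems considered are convex and semialgebraic, which includes all second-order cone and semidefinite programs, and the parameters range over the region of Bai et al. A quadratic penalty path determines a rational exponent $a\in(0,1]$. From every starting point, the iterates go to infinity like $k^a$ in one fixed direction, and their steps have exact order $k^{a-1}$. On every feasible problem, the last-iterate objective value has the same limit, possibly $-\infty$, as the objective along the path. In particular, it converges to the optimal value whenever the primal and dual values are finite and equal, even if neither is attained. We deduce sharp rates for semidefinite programs that have a nonempty bounded solution set but no multiplier. The main tool bounds the time for which an orbit of a semialgebraic averaged map can keep a given speed. The analysis also covers Douglas–Rachford splitting, and ADMM with constraint blocks of full column rank.

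**Keywords:** convex optimization, augmented Lagrangian method, prediction-correction technique, semialgebraic geometry, duality gap, nonergodic convergence

**Mathematics Subject Classification (2010):** 65K10, 90C22, 90C25, 14P10

## 1 Introduction

We study the linearly constrained problem

$$\min\ \theta(x)\qquad\text{s.t. } Ax=b,\ x\in\mathbb X, \tag{1}$$

where $\theta$ is convex, $\mathbb X\subseteq\mathbb R^n$ is closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The Lagrangian of (1) need not have a saddle point, even for very simple data. Let $\mathbb K=\{x\in\mathbb R^3\mid x_1,x_2\ge0,\ x_1x_2\ge x_3^2\}$.

- ▷ *Example 1 (no multiplier).* The problem $\min\{x_3\mid x_1=0,\ x_2=1,\ x\in\mathbb K\}$ has a unique solution but no Lagrange multiplier. This can happen whenever a semidefinite program lacks a strictly feasible point.

- ▷ *Example 2 (no solution).* The problem $\min\{x_1\mid x_3=1,\ x\in\mathbb K\}$ has primal and dual value $0$, but every minimizing sequence is unbounded.

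- ▷ *Example 3 (duality gap).* The problem $\min\{\max(x_3,-1)\mid x_1=0,\ x\in\mathbb K\}$ has a ray of solutions and optimal value $0$. Its dual value is $-1$.

A user seldom knows in advance whether one of these defects is present. We therefore ask what the method computes on such problems, and how fast.

### 1.1 Notations and definitions

We set $\theta=+\infty$ outside $\mathbb X$ and assume that the resulting function is proper, lower semicontinuous and convex. A set is *semialgebraic* if it is a finite union of sets described by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. **Throughout the paper, the epigraph of $\theta$ is semialgebraic.**

Let $w=(x,\lambda)$ and

$$L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle,\qquad d(\lambda)=\inf_xL(x,\lambda).$$

The optimal value of (1) is $p^*$, and the dual value is $d^*=\sup d\le p^*$. We call (1) feasible if $p^*<+\infty$. The symbol $\rho(\cdot)$ denotes the spectral radius. We write $f\asymp g$ if $f/g$ eventually lies between two positive constants.

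### 1.2 Related work

Bai, Rao, Han and Sun [3] introduced DP-ALM and proved its convergence down to the smallest admissible proximal parameter. They assume that (1) is solvable and infer that a saddle point exists. Examples 1 and 3 show that this is an additional hypothesis, and Section 4.2 shows that it affects the conclusion.

Without a saddle point, the available objective guarantees mostly concern averages or subsequences. Malitsky [12] proved that the averaged iterates of the primal-dual hybrid gradient method approach the solution set if that set is nonempty and bounded and the objective is bounded below. For Douglas–Rachford splitting with $p^*=d^*$ finite, Ryu, Liu and Yin [15] proved that the running mean and the lower limit of the objective values equal $p^*$. This leaves open whether the values themselves converge. Andrews, Carpentier and Taylor [1] obtained last-iterate results for the classical augmented Lagrangian method. They use its interpretation as a proximal method on the dual function, which DP-ALM does not have. For infeasible interior-point methods, Tsuchiya et al. [17] studied limiting values between $d^*$ and $p^*$.

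For a general averaged map, both $z^k/k$ and the steps of an orbit $\{z^k\}$ converge [2, 13]. This gives no rate or direction when the common limit is zero. Bauschke, Douglas and Moursi [5] conjectured that the direction of a divergent orbit of a nonexpansive map converges, and Ryu [14] disproved this. Semialgebraic nonexpansive maps have been studied in stochastic games [6, 8], where the main object is the position of the orbit. Our problem also requires control of each single step, because the objective error is governed by the product of the size of the iterate and the size of the step.

### 1.3 The algorithm and contributions

After its two proximal terms are merged, DP-ALM reads

$$\begin{cases}x^{k+1}=\arg\min\limits_x\Big\{\theta(x)-\langle\lambda^k,Ax\rangle+\frac{\tau r}{2}\|x-x^k\|^2\Big\},\\ \lambda^{k+1}=\lambda^k-\beta\big[\gamma(Ax^{k+1}-b)+A(x^{k+1}-x^k)\big].\end{cases}\tag{2}$$

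For $\gamma=1$ this is the primal-dual hybrid gradient method [9]. We work in the whole parameter region of [3]:

$$\beta>0,\qquad\gamma\in(0,2),\qquad r>\beta\rho(A^\top A),\qquad\tau>\frac{2+\gamma}{4}.\tag{3}$$

We compare the iterates with the penalty path $w(t)=(x(t),\lambda(t))$, $t>0$, defined by

$$x(t)=\arg\min_x\Big\{\theta(x)+\frac{\tau r}{2t}\|x\|^2+\frac{\beta\gamma t}{2}\|Ax-b\|^2\Big\},\qquad\lambda(t)=-\beta\gamma t\,\big(Ax(t)-b\big).\tag{4}$$

If there is no saddle point, then $w(t)=t^a\bar w+o(t^a)$ for some $\bar w\ne0$ and some rational $a\in(0,1]$. Our contributions are the following.

♣ **Exact asymptotics of the last iterate.** Without a saddle point, Theorem 3 gives

$$w^k=w(k/a)+o(k^a),\qquad\|w^{k+1}-w^k\|\asymp k^{a-1},\qquad\theta(x^k)=\theta\big(x(k/a)\big)+o(k^{2a-1}).$$

It assumes neither feasibility, attainment, boundedness nor strong duality.

♣ **The limit of the objective values.** On every feasible problem, $\theta(x^k)$ tends to $\lim_{t\to\infty}\theta(x(t))\in[d^*,p^*]$. Strong duality alone therefore gives convergence to the optimal value. The same holds for Douglas–Rachford splitting, which settles the question left by [15] for semialgebraic problems.

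♣ **A speed bound for semialgebraic averaged maps.** An averaged map can rotate slowly and keep an almost constant speed for a very long time. Theorem 1 shows that a fixed semialgebraic averaged map cannot do so on arbitrarily long time scales. This result is independent of (1) and is the main step of the proof.

## 2 Technical preliminaries

### 2.1 Variational characterization

Define the Karush–Kuhn–Tucker operator

$$\mathcal K(x,\lambda)=\big\{(q,u)\ \big|\ q+A^\top\lambda\in\partial\theta(x),\ u=Ax-b\big\}.$$

It is monotone, its graph is closed, and its zeros are the saddle points of $L$. If $(q,u)\in\mathcal K(x,\lambda)$, the subgradient inequality gives

$$\theta(x')\ge\theta(x)+\langle q,x'-x\rangle+\langle\lambda,(Ax'-b)-u\rangle,\qquad\forall x'.\tag{5}$$

With $H_0=\operatorname{diag}\big(\tau r\mathbf I,\frac1{\beta\gamma}\mathbf I\big)$, the optimality condition of (4) is

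$$-H_0w(t)/t\in\mathcal K(w(t)).\tag{6}$$

### 2.2 Basic matrices and properties

Consider a prediction-correction scheme with state $z$, predictor $\tilde w(z)$ and fixed matrices $B,Q,M$:

$$B^\top Q\big(z-B\tilde w(z)\big)\in\mathcal K(\tilde w(z)),\qquad F(z):=M\big(z-B\tilde w(z)\big),\qquad z^{k+1}=z^k-F(z^k).\tag{7}$$

We require $M$ to be nonsingular and

$$H=QM^{-1}\ \text{ and }\ G=Q^\top+Q-M^\top HM\ \text{ to be symmetric positive definite.}\tag{8}$$

By [3, Section 1.3 and Proposition 1] with $\alpha=\gamma/2$, DP-ALM satisfies (7) and (8) under (3). In this case $z=w$, $B=\mathbf I$ and

$$Q=\begin{bmatrix}\tau r\mathbf I&A^\top\\ \alpha A&\frac1\beta\mathbf I\end{bmatrix},\qquad M=\begin{bmatrix}\mathbf I&\mathbf 0\\-(1-\alpha\gamma)\beta A&\gamma\mathbf I\end{bmatrix}.$$

Write $\langle y,z\rangle_H=y^\top Hz$ and $|z|=\langle z,z\rangle_H^{1/2}$. Let $T=\mathbf I-F$, and define the *dissipation* between two points by

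$$D(z,z')=\langle F(z)-F(z'),z-z'\rangle_H.$$

**Lemma 1** *Under (7) and (8), there is $\kappa>0$ such that*

$$D(z,z')\ge\frac{1+\kappa}{2}|F(z)-F(z')|^2,\qquad\forall z,z'.\tag{9}$$

*Consequently, $F$ is monotone and 2-Lipschitz, and*

$$|Tz-Tz'|^2\le|z-z'|^2-\frac{2\kappa}{1+\kappa}D(z,z').\tag{10}$$

**Proof.** Let $\delta=M^{-1}(F(z)-F(z'))$. The monotonicity of $\mathcal K$ gives $(z-z'-\delta)^\top Q\delta\ge0$. Hence

$$D(z,z')=(z-z')^\top Q\delta\ge\delta^\top Q\delta=\tfrac12|M\delta|^2+\tfrac12\delta^\top G\delta,$$

which proves (9). Expanding $|Tz-Tz'|^2$ and using (9) gives (10). ■

By (10), the speed $|F(z^k)|$ is nonincreasing along every orbit. For $s>0$, let $J_s=(\mathbf I+sF)^{-1}$ and $F_s=F\circ J_s=(\mathbf I-J_s)/s$. We use two standard facts [4, Chapter 23]. The map $F_s$ is $1/s$-Lipschitz. The function $s\mapsto|F_s(z)|$ is continuous, nonincreasing and bounded by $|F(z)|$.

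### 2.3 Semialgebraic functions

We need the following classical facts [7, 10].

**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** A semialgebraic function $g$ on a half-line has a convergent Puiseux expansion at $+\infty$, which can be differentiated termwise. Thus either $g$ is eventually zero, or $g(t)\sim ct^a$ with $c\ne0$ and $a\in\mathbb Q$. If $g(t)=O(t^a)$, then for some $c\in\mathbb R$,

$$g(t)=ct^a+o(t^a),\qquad tg'(t)=act^a+o(t^a),\qquad t^2g''(t)=O(t^a).$$

**(S3)** For a semialgebraic family $\{g_y\}$ of real functions defined on subsets of $\mathbb R$, there is an integer $N$, independent of $y$, with two properties. First, $P_y(s,g_y(s))\equiv0$ for some nonzero polynomial $P_y$ of degree at most $N$. Second, at most $N$ breakpoints divide $\mathbb R$ into open intervals on each of which $g_y$ is either undefined, or of class $C^2$ with $g_y,g_y',g_y''$ monotone.

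By (S1), the path (4) and the map $F$ of DP-ALM are semialgebraic.

**Lemma 2** *If $L$ has no saddle point, then $w(t)=t^a\bar w+o(t^a)$ for some rational $a\in(0,1]$ and some $\bar w=(\bar x,\bar\lambda)\ne0$.*

**Proof.** By (6), any cluster point of $w(t)$ as $t\to\infty$ would be a saddle point. So the path is unbounded, and (S2) gives the expansion with $a>0$. Applying the monotonicity of $\mathcal K$ to (6) at $t$ and at $1$ gives $\|w(t)\|_{H_0}\le(t+1)\|w(1)\|_{H_0}$. Hence $a\le1$. ■

The next lemma says that a member of a semialgebraic family cannot spread a fixed decrease thinly over many scales.

**Lemma 3** *Let $\{\phi_y\}$ be a semialgebraic family of nonincreasing functions on $(0,\infty)$, and let $U$ be a nonempty open interval. There is $c_0>0$ such that every $\phi_y$ whose range contains $U$ satisfies $\phi_y(s)-\phi_y(2s)\ge c_0$ for some $s\in2^{\mathbb Z}$.*

**Proof.** Otherwise there are members $\phi_k$ whose ranges contain $U$ and whose dyadic drops are all at most $1/k$. By monotonicity, $\phi_k(s)-\phi_k(2s)\le2/k$ for every $s>0$. Write the polynomials from (S3) as

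$$P_k(s,\xi)=\sum_{i=0}^Nb_{k,i}\,\pi_{k,i}(\xi)\,s^i,$$

where the $b_{k,i}\ge0$ are not all zero and each polynomial $\pi_{k,i}$ has a coefficient vector of unit length. Along a subsequence, $\pi_{k,i}\to\pi_i\ne0$ for every $i$.

Choose $\xi\in U$ that is not a root of any $\pi_i$, and choose $s_k$ with $\phi_k(s_k)=\xi$. Then $\phi_k(\sigma s_k)\to\xi$ for every $\sigma\in[1,2]$. Along a further subsequence, the vectors $(b_{k,i}s_k^i)_i$, scaled to unit length, converge to some $(b_i)_i\ne0$. Passing to the limit in $P_k(\sigma s_k,\phi_k(\sigma s_k))=0$ gives $\sum_ib_i\pi_i(\xi)\sigma^i=0$ on $[1,2]$, which is impossible. ■

## 3 Convergence analysis

In Sections 3.1 and 3.2, $F$ is any semialgebraic map satisfying (9), and we drop the subscript $H$ from inner products. The letter $C$ denotes positive constants that may change from line to line.

### 3.1 Circulation and dissipation

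For two triples of vectors, indexed modulo 3, define the bilinear form

$$\Gamma[g,y]=\sum_j\langle g_j,y_{j+1}-y_{j-1}\rangle=\langle g_1-g_0,y_2-y_0\rangle-\langle g_2-g_0,y_1-y_0\rangle.$$

It satisfies $\Gamma[g,y]=-\Gamma[y,g]$. For a triangle $\Delta=(z_0,z_1,z_2)$, put $f_i=F(z_i)$ and

$$\Gamma(\Delta)=\Gamma[f,z],\qquad D(\Delta)=\sum_{i<j}D(z_i,z_j).$$

The number $\Gamma(\Delta)$ is a discrete circulation of $F$, so it measures rotation. We first show that changing the rate of rotation costs dissipation.

**Lemma 4** *Let $z_i(\sigma)$ and $f_i(\sigma)=F(z_i(\sigma))$, $i=0,1,2$, be of class $C^2$ on $[\frac34,\frac54]$. Suppose that on this interval, for all $i,j$ and some $V,Y>0$,*

$$|f_i|,\ |f_i'|,\ |f_i''|\le V,\qquad|z_i(\sigma)-z_j(1)|,\ |z_i'|,\ |z_i''|\le Y.$$

*Then, at $\sigma=1$,*

$$\big|\Gamma[f',z]-\Gamma[f,z']\big|\le42\sqrt{D(\Delta)\,VY}.$$

**Proof.** The function $\psi_{ij}(\sigma)=D(z_j(\sigma),z_i(1))$ is nonnegative, with $\psi_{ij}(1)\le2VY$ and $|\psi_{ij}''|\le5VY$. Taylor's formula at $1\pm h$ gives

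$$|\psi_{ij}'(1)|\le\psi_{ij}(1)/h+\tfrac52VYh,\qquad0<h\le\tfrac14.$$

Take $h=\frac16\sqrt{\psi_{ij}(1)/(VY)}$, or let $h\to0$ if $\psi_{ij}(1)=0$. This yields $|\psi_{ij}'(1)|\le7\sqrt{D(\Delta)VY}$. Since $\psi_{ij}'(1)=\langle f_j',z_j-z_i\rangle+\langle f_j-f_i,z_j'\rangle$, we have

$$\sum_j\big(\psi_{j-1,j}'(1)-\psi_{j+1,j}'(1)\big)=\Gamma[f',z]+\Gamma[z',f]=\Gamma[f',z]-\Gamma[f,z'].$$

The left side has six terms, and the claim follows. ■

For $R,v,\ell>0$, let $\mathcal T(R,v,\ell)$ be the compact set of triangles with

$$|z_i|\le R,\qquad|f_i|\le v,\qquad|z_i-z_0|\le\ell\qquad(i=0,1,2).$$

Fix $c>0$, and call such a triangle *rotating* if $|\Gamma(\Delta)|\ge c\ell v$. Since $|\Gamma(\Delta)|\le2\ell\max_i|f_i-f_0|$, inequality (9) shows that a rotating triangle satisfies

$$D(\Delta)\ge c^2v^2/8.\tag{11}$$

Let $W(R,v,\ell)$ be the maximum of $\ell^2v/D(\Delta)$ over the rotating triangles in $\mathcal T(R,v,\ell)$, and let it be $0$ if there are none. Because $|\Gamma(\Delta)|\le4\ell v$,

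$$|\Gamma(\Delta)|\le c\ell v+\frac{4W(R,v,\ell)}{\ell}D(\Delta),\qquad\forall\Delta\in\mathcal T(R,v,\ell).\tag{12}$$

**Proposition 1** *There is a constant $C$, depending only on $F$ and $c$, such that*

$$\sum_{k\ge0}W(R,v,2^{-k}\ell_0)\le CR\qquad\text{whenever }v>0\text{ and }0<\ell_0\le R.$$

**Proof.** *Step 1: $W(R,v,\ell)\le CR$ whenever $\ell\le R$.* Suppose not. By (S1), there are semialgebraic functions $R(t),v(t),\ell(t)$ and a semialgebraic curve of rotating triangles $\Delta(t)\in\mathcal T(R,v,\ell)$ such that

$$\ell\le R,\qquad D(\Delta)\le\frac{\ell^2v}{tR}\qquad(t\ge1).\tag{13}$$

In this step, constants may depend on the curve. By (S2), $\ell\asymp t^\mu$ and $v\asymp t^\nu$ for some $\mu,\nu$, and

$$t(z_i-z_0)'=\mu(z_i-z_0)+o(\ell),\qquad tf_i'=\nu f_i+o(v).$$

For large $t$, (S2) also allows us to apply Lemma 4 to $\sigma\mapsto\Delta(\sigma t)$ with $V=Cv(t)$ and $Y=CR(t)$. We obtain

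$$\big|(\nu-\mu)\Gamma(\Delta)+o(\ell v)\big|\le C\ell v/\sqrt t.$$

The triangles are rotating, so $\nu=\mu$. Now (13) gives $D(\Delta)\le\ell v/t=O(v^2/t)$, contradicting (11).

*Step 2: summation over scales.* We follow a curve of extremal triangles, as in Kurdyka's talweg argument [11]. By (S1), select a maximizer in the definition of $W$ as a semialgebraic function of $(R,v,\ell)$, wherever rotating triangles exist. Fix $R$ and $v$, and denote the selection by $\Delta(\ell)$. Consider the coordinates, in an orthonormal basis, of

$$z_i/R,\qquad f_i/v,\qquad(z_i-z_0)/\ell\qquad(i=0,1,2)\tag{14}$$

as functions of $\ell$. They are bounded by $1$. By (S3), their total number of breakpoints is bounded independently of $R$ and $v$.

Put $\ell_k=2^{-k}\ell_0$ and $U_k=[\ell_k/2,3\ell_k/2]$. Each point lies in at most two of these intervals, so only boundedly many $U_k$ contain a breakpoint. For any other $k$, either $W(R,v,\ell_k)=0$ or the selection is defined on all of $U_k$. In the second case call $k$ regular, and let $\varepsilon_k$ be the sum of the oscillations on $U_k$ of the functions (14). Piecewise monotonicity gives $\sum_k\varepsilon_k\le C$.

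A monotone derivative lies between the left and right difference quotients. Using this twice, each function $g$ in (14) satisfies

$$\ell_k|g'|\le8\varepsilon_k,\qquad\ell_k^2|g''|\le128\varepsilon_k\qquad\text{on }[\tfrac34\ell_k,\tfrac54\ell_k].$$

Hence Lemma 4 applies to $\sigma\mapsto\Delta(\sigma\ell_k)$ with $V=Cv$ and $Y=C(\ell_k+\varepsilon_kR)$. At $\sigma=1$, the derivatives with respect to $\sigma$ satisfy

$$f_i'=O(\varepsilon_kv),\qquad(z_i-z_0)'=z_i-z_0+O(\varepsilon_k\ell_k).$$

Therefore

$$(c-C\varepsilon_k)\,\ell_kv\le C\sqrt{D(\Delta(\ell_k))\,v\,(\ell_k+\varepsilon_kR)}.$$

For all but boundedly many regular $k$, the first factor is at least $c/2$. For these $k$ we get $W(R,v,\ell_k)\le C(\ell_k+\varepsilon_kR)$, and these bounds sum to at most $CR$. Step 1 covers the boundedly many remaining indices. ■

### 3.2 Nonergodic rate of the steps

We now show that an orbit cannot move at speed $v$ inside a ball for much longer than it would take to cross the ball, provided that the ball contains a much slower point.

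**Theorem 1** *Let $F$ be semialgebraic and satisfy (9). There is a constant $C$, depending only on $F$, with the following property. Let $R,v>0$, and suppose that some $\hat z$ satisfies $|\hat z|\le R$ and $|F(\hat z)|\le v/8$. Then, for every orbit $z^{k+1}=z^k-F(z^k)$, the set*

$$\mathcal I=\big\{k\ \big|\ |z^k|\le R,\ \ v/2<|F(z^k)|\le v\big\}$$

*has at most $CR/v$ elements.*

**Proof.** We may assume $\mathcal I\neq\emptyset$ and discard the iterates before its first element. Then $|F(z^k)|\le v$ for all $k\ge0$. All constants below depend only on $F$.

*Step 1: a time scale for each index.* For $k\in\mathcal I$, consider

$$\phi(s)=\max\big\{|F_s(z^k)|^2/v^2,\ 1/16\big\}.$$

Since $|F_s(z^k)-F(z^k)|\le2sv$, we have $\phi(0+)>1/4$. Since $|F_s(z^k)|\le|F(\hat z)|+2R/s$, we have $\phi(s)=1/16$ for $s\ge16R/v$. These functions belong to a single semialgebraic family with parameters $(z,v)$. Lemma 3 with $U=(\frac1{16},\frac14)$ gives a constant $c_0>0$ and a number $s=s(k)\in2^{\mathbb Z}$ such that

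$$|F_s(z^k)|^2-|F_{2s}(z^k)|^2\ge c_0v^2,\qquad c_0/8\le s<16R/v.\tag{15}$$

The lower bound on $s$ holds because the left side is at most $|F(z^k)|^2-|F_{2s}(z^k)|^2\le8sv^2$.

*Step 2: the total dissipation at one scale.* Fix $s\ge c_0/8$. Let $I_0=0$, and let $I_1,\dots,I_4$ be independent geometric random variables on $\{0,1,\dots\}$. Let $I_1,I_3$ have mean $s$ and $I_2,I_4$ have mean $2s$. Define

$$\mathcal E_k=\mathbb E\sum_{0\le i<j\le4}D\big(z^{k+I_i},z^{k+I_j}\big).$$

For fixed integers $l,l'\ge0$, telescoping (10) gives

$$\sum_{k\ge0}D(z^{k+l},z^{k+l'})\le C|z^l-z^{l'}|^2\le C(l-l')^2v^2.$$

The second moments of the $I_i$ are at most $Cs^2$. Hence

$$\sum_{k\ge0}\mathcal E_k\le Cs^2v^2.\tag{16}$$

*Step 3: small dissipation forces rotation.* Let $k\in\mathcal I$ with $s(k)=s$. For $i=0,1,2$, put

$$y_i=\mathbb E\,z^{k+I_i},\qquad g_i=\mathbb E\,F(z^{k+I_i}),\qquad V_i=\mathbb E\big\langle F(z^{k+I_i})-g_i,\ z^{k+I_i}-y_i\big\rangle.$$

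A geometric variable $I$ with mean $s$ satisfies $\mathbb P(I>l)=s\,\mathbb P(I=l)$. Therefore

$$y_0=z^k,\qquad y_1=z^k-sg_1,\qquad y_2=z^k-2sg_2.\tag{17}$$

Also $V_0=0$, and $V_i=\frac12\mathbb E\,D(z^{k+I_i},z^{k+I_{i+2}})\in[0,\mathcal E_k/2]$ for $i=1,2$. For these $i$, monotonicity and (17) give

$$0\le\mathbb E\,D\big(z^{k+I_i},J_{is}(z^k)\big)=V_i-is\,|g_i-F_{is}(z^k)|^2.\tag{18}$$

By independence, the numbers

$$d_{ij}:=\langle g_i-g_j,y_i-y_j\rangle=\mathbb E\,D(z^{k+I_i},z^{k+I_j})-V_i-V_j\qquad(0\le i<j\le2)$$

satisfy $|d_{ij}|\le\mathcal E_k$. Let $\Delta=(z^k,z^{k+I_1},z^{k+I_2})$. Independence gives $\mathbb E\,\Gamma(\Delta)=\Gamma[g,y]$, and substituting (17) yields

$$\mathbb E\,\Gamma(\Delta)=-\tfrac43s\big(|g_1|^2-|g_2|^2\big)+d_{02}-d_{01}-\tfrac13d_{12}.$$

Suppose that $\mathcal E_k\le\varepsilon sv^2$. Then (15) and (18) give $|g_1|^2-|g_2|^2\ge(c_0-4\sqrt\varepsilon)v^2$. So we can fix $\varepsilon>0$, depending only on $c_0$, such that

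$$\mathcal E_k>\varepsilon sv^2\qquad\text{or}\qquad\mathbb E\,|\Gamma(\Delta)|\ge c_0sv^2.\tag{19}$$

*Step 4: counting.* We have $|\Gamma(\Delta)|\le2v^2(I_1+I_2)$. By the second moment bound, we can fix a constant $K\ge1$ such that the event $I_1+I_2>Ks$ contributes at most $\frac13c_0sv^2$ to $\mathbb E|\Gamma(\Delta)|$. Outside this event, $\Delta\in\mathcal T(17KR,v,Ksv)$.

Take $c=c_0/(3K)$ in Section 3.1, and write $W_s=W(17KR,v,Ksv)$. By (12),

$$\mathbb E\,|\Gamma(\Delta)|\le\tfrac23c_0sv^2+\frac{4W_s}{Ksv}\,\mathcal E_k.$$

Hence both alternatives in (19) imply

$$1\le C\,\mathcal E_k\Big(\frac1{sv^2}+\frac{W_s}{s^2v^3}\Big).$$

By (16), at most $C(s+W_s/v)$ indices $k\in\mathcal I$ have $s(k)=s$. Summing over the dyadic numbers $s<16R/v$ and applying Proposition 1 proves the theorem. ■

In the next theorem, the position of the orbit is found by comparison with an approximate orbit, an idea of Bewley and Kohlberg [6]. The upper bound on the steps is where Theorem 1 is needed.

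**Theorem 2** *Let $F$ be semialgebraic and satisfy (9). Suppose that a semialgebraic curve $\zeta$ satisfies*

$$\zeta(t)=t^ae+o(t^a),\qquad F(\zeta(t))=-t^{a-1}e+o(t^{a-1}),\tag{20}$$

*where $a\in(0,1]$ and $e\ne0$. Then every orbit satisfies*

$$z^k=(k/a)^ae+o(k^a),\qquad|z^{k+1}-z^k|\asymp k^{a-1}.$$

*If $F$ has no zero, then $\zeta(t)=J_t(0)$ is such a curve.*

**Proof.** Put $y^k=\zeta(k/a)$. By (S2), $y^{k+1}-y^k=(k/a)^{a-1}e+o(k^{a-1})$. Hence $|y^{k+1}-Ty^k|=o(k^{a-1})$. Since $T$ is nonexpansive, summing these errors gives $|z^k-y^k|=o(k^a)$.

Let $v_k=|F(z^k)|$. This sequence is nonincreasing, so $kv_k\ge|z^{2k}-z^k|\asymp k^a$. This is the lower bound.

If $v_k<8|F(\zeta(k))|$, the upper bound follows from (20). Otherwise choose $R=O(k^a)$ such that the ball of radius $R$ contains $z^0,\dots,z^k$ and $\hat z=\zeta(k)$. Apply Theorem 1 with $v=2^iv_k$ for $i=0,1,\dots$. The resulting index sets cover $\{0,\dots,k\}$, so $k\le2CR/v_k$. Thus $v_k=O(k^{a-1})$.

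Finally, $\zeta(t)=J_t(0)$ satisfies $F(\zeta(t))=-\zeta(t)/t$ and $|\zeta(t)|\le t|F(0)|$. Any cluster point of this curve is a zero of $F$. If there is no zero, the curve is unbounded and (S2) gives (20). ■

### 3.3 Convergence of the objective values

We return to the Euclidean inner product. An *escape path of exponent* $a\in(0,1]$ is a semialgebraic curve $(q(t),u(t))\in\mathcal K(x(t),\lambda(t))$ such that

$$(x(t),\lambda(t))=t^a(\bar x,\bar\lambda)+o(t^a),\qquad(q(t),u(t))=-t^{a-1}(\bar q,\bar u)+o(t^{a-1}),$$

and such that the numbers $c_x=\langle\bar q,\bar x\rangle$ and $c_\lambda=\langle\bar u,\bar\lambda\rangle$ satisfy $c_x+c_\lambda>0$. We put

$$t_k=k/a,\qquad\chi=(1-a)c_\lambda-ac_x.$$

If there is no saddle point, then (6) and Lemma 2 show that the penalty path (4) is an escape path, with

$$c_x=\tau r\|\bar x\|^2,\qquad c_\lambda=\|\bar\lambda\|^2/(\beta\gamma).\tag{21}$$

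**Lemma 5** *Along an escape path,*

$$\frac{d}{dt}\theta(x(t))=(\chi+o(1))\,t^{2a-2}.\tag{22}$$

*Suppose further that $(q^k,u^k)\in\mathcal K(\hat x^k,\hat\lambda^k)$, with*

$$(\hat x^k,\hat\lambda^k)=t_k^a(\bar x,\bar\lambda)+o(k^a),\qquad(q^k,u^k)=O(k^{a-1}).\tag{23}$$

*Then*

$$\theta(\hat x^k)=\theta(x(t_k))+o(k^{2a-1}),\qquad\langle\bar\lambda,u^k\rangle=-c_\lambda t_k^{a-1}+o(k^{a-1}).\tag{24}$$

**Proof.** For large $t$, the semialgebraic function $s\mapsto\theta(x(s))-\langle q(t)+A^\top\lambda(t),x(s)\rangle$ is differentiable at $s=t$ and is minimized there. Hence

$$\frac d{dt}\theta(x(t))=\langle q(t),x'(t)\rangle+\langle\lambda(t),u'(t)\rangle,$$

and (S2) gives (22). For fixed $\sigma>0$ and $t=\sigma t_k$, two applications of (5) give

$$\begin{aligned}\theta(\hat x^k)-\theta(x(t))&\ge\langle q(t),\hat x^k-x(t)\rangle+\langle\lambda(t),u^k-u(t)\rangle,\\ \theta(\hat x^k)-\theta(x(t))&\le\langle q^k,\hat x^k-x(t)\rangle+\langle\hat\lambda^k,u^k-u(t)\rangle.\end{aligned}\tag{25}$$

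The sequence $\xi_k=t_k^{1-a}\langle\bar\lambda,u^k\rangle+c_\lambda$ is bounded by (23). For $\sigma=1$, the two bounds in (25) agree to leading order, so

$$\theta(\hat x^k)-\theta(x(t_k))=(\xi_k+o(1))\,t_k^{2a-1}.\tag{26}$$

Let $\xi$ be a cluster point of $\{\xi_k\}$. Divide the first inequality of (25) by $t_k^{2a-1}$ and pass to the limit, using (22) and (26). For every $\sigma>0$ this gives

$$(1-\sigma^a)\xi\ge\chi\int_1^\sigma s^{2a-2}ds-\sigma^{a-1}(1-\sigma^a)c_x+\sigma^a(\sigma^{a-1}-1)c_\lambda.$$

Both sides vanish at $\sigma=1$, so their derivatives there are equal:

$$-a\xi=\chi+ac_x+(a-1)c_\lambda=0.$$

Thus $\xi_k\to0$, which proves (24). ■

We can now state the main result.

**Theorem 3** *Let (1) be a semialgebraic convex problem without a saddle point, and let (3) hold. Let $a$ and $\bar w$ be as in Lemma 2, let $c_x,c_\lambda$ be given by (21), and put $\theta_\infty=\lim_{t\to\infty}\theta(x(t))\in[-\infty,+\infty]$. From every starting point, DP-ALM satisfies*

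$$w^k=t_k^a\bar w+o(k^a),\qquad\|w^{k+1}-w^k\|\asymp k^{a-1},$$

$$\|Ax^k-b\|=O(k^{a-1}),\qquad\theta(x^k)=\theta(x(t_k))+o(k^{2a-1}).$$

*Moreover, the following hold.*

*(i) If $a<\frac12$, then $\theta_\infty$ is finite, $d^*\le\theta_\infty\le p^*$, and*

$$\theta(x^k)=\theta_\infty-\frac{(1-a)c_\lambda-ac_x}{1-2a}\,t_k^{2a-1}+o(k^{2a-1}).$$

*(ii) If $a=\frac12$, then $\theta_\infty$ is finite, $\theta(x^k)\to\theta_\infty$, $c_x=c_\lambda>0$, and*

$$d^*\le\theta_\infty\le p^*-2c_x.$$

*(iii) If $a>\frac12$ and (1) is feasible, then $\theta(x^k)\to\theta_\infty=d^*=-\infty$.*

**Proof.** The limit $\theta_\infty$ exists by (S2). Put $\zeta(t)=\big((1-1/t)x(t),\lambda(t)\big)$. By (6), the primal step of (2) started at $\zeta(t)$ returns $x(t)$. The dual step then gives

$$F(\zeta(t))=-\frac{w(t)}t+\Big(0,\ \frac{\beta Ax(t)}t\Big).$$

Since $Ax(t)=b-\lambda(t)/(\beta\gamma t)$ is bounded, (20) holds with $e=\bar w$. Theorem 2 gives the first two assertions.

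By (2), we have $(q^k,u^k)\in\mathcal K(x^k,\lambda^{k-1})$, where

$$q^k=\tau r(x^{k-1}-x^k),\qquad u^k=Ax^k-b=\frac{\lambda^{k-1}-\lambda^k}{\beta\gamma}+\frac{A(x^{k-1}-x^k)}{\gamma}.\tag{27}$$

Both are $O(k^{a-1})$. Hence (23) holds, and Lemma 5 gives the comparison of objective values.

It remains to study the path. For every feasible $x'$ with $\theta(x')<\infty$, inequality (5) gives

$$\theta(x(t))\le\theta(x')+\langle q(t),x(t)-x'\rangle+\langle\lambda(t),u(t)\rangle=\theta(x')-(c_x+c_\lambda+o(1))\,t^{2a-1}.\tag{28}$$

For every $\lambda'$, the definition of $d$ gives

$$\theta(x(t))\ge d(\lambda')+\langle\lambda',u(t)\rangle=d(\lambda')+O(t^{a-1}).\tag{29}$$

If $a<\frac12$, the derivative (22) is integrable at infinity. Integrating it gives the expansion in (i), and (28) and (29) give the bounds on $\theta_\infty$.

If $a=\frac12$, then (22) gives $\theta(x(t))=(\chi+o(1))\log t$. By (S2), this forces $\theta(x(t))$ to be bounded and $\chi=0$. Hence $c_x=c_\lambda$, and (28) and (29) give (ii).

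If $a>\frac12$ and (1) is feasible, then (28) and (24) show that $\theta(x(t))$ and $\theta(x^k)$ tend to $-\infty$. By (29), $d\equiv-\infty$. ■

**Corollary 1** *Let (1) be a feasible semialgebraic convex problem, and let (3) hold. Then*

$$\lim_{k\to\infty}\theta(x^k)=\lim_{t\to\infty}\theta(x(t))\in[d^*,p^*].$$

*If $p^*=d^*$ is finite, then $\theta(x^k)\to p^*$ and $Ax^k\to b$. If, in addition, (1) has a solution but no saddle point, then $a<\frac12$ and*

$$p^*-\theta(x^k)\asymp k^{2a-1},\qquad\|Ax^k-b\|\asymp k^{a-1}.$$

**Proof.** Suppose first that a saddle point exists. By [3, Theorem 1], $w^k$ converges to a saddle point $(x^*,\lambda^*)$. Then (5) and (27) give $\limsup\theta(x^k)\le p^*$, and lower semicontinuity gives convergence. Comparing $x(t)$ with $x^*$ in (4) gives

$$p^*-\|\lambda^*\|\,\|u(t)\|\le\theta(x(t))\le p^*-\tfrac12\beta\gamma t\|u(t)\|^2+O(1/t).$$

So $\theta(x(t))\to p^*$ as well.

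Without a saddle point, Theorem 3 applies. If $p^*=d^*$ is finite, cases (ii) and (iii) are impossible, so $a<\frac12$. If (1) also has a solution, take it as $x'$ in (28). This gives $\chi/(1-2a)\ge c_x+c_\lambda>0$. Hence $\chi>0$ and $c_\lambda>0$, and the exact orders follow from (i) and (24). ■

**Remark 1** *When there is no saddle point, the exponent can be read from a single run, since $\log_2(\|w^{2k}\|/\|w^k\|)\to a$. If $a=\frac12$, there is a duality gap, and $p^*-d^*\ge\lim_k\tau r\|x^k\|^2/k>0$. If $a>\frac12$, then (1) or its dual is infeasible.*

## 4 More discussions on DP-ALM

### 4.1 Optimal rates for singular semidefinite programs

When the solution set is bounded, the exponent is determined by the sensitivity of the optimal value. Define

$$\omega(\varepsilon)=p^*-\inf\{\theta(x)\mid\|Ax-b\|\le\varepsilon\}.$$

**Corollary 2** *Let (1) be semialgebraic and convex, with a nonempty bounded solution set and no saddle point. Let (3) hold. Then $\omega(\varepsilon)\asymp\varepsilon^h$ as $\varepsilon\downarrow0$ for some $h\in(0,1)$, and*

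$$p^*-\theta(x^k)\asymp k^{-\frac h{2-h}},\qquad\|Ax^k-b\|\asymp k^{-\frac1{2-h}},\qquad\|\lambda^k\|\asymp k^{\frac{1-h}{2-h}}.$$

**Proof.** The closed convex function $\max\{\theta(x)-p^*,\|Ax-b\|\}$ has one nonempty bounded sublevel set, so all its sublevel sets are compact. Thus, for $\varepsilon\le1$, the infimum defining $\omega(\varepsilon)$ is attained in a fixed compact set, and $\omega(\varepsilon)\to0$. The value function is therefore lower semicontinuous at $b$, which means that $p^*=d^*$.

Corollary 1 and its proof give $a<\frac12$, $\chi>0$ and $\bar\lambda\ne0$. Put $\varepsilon(t)=\|Ax(t)-b\|\asymp t^{a-1}$. In (4), compare $x(t)$ with a minimizer defining $\omega(\varepsilon(t))$. This yields

$$\omega(\varepsilon(t))=p^*-\theta(x(t))+O(1/t)\asymp t^{2a-1}.$$

Hence $h=(1-2a)/(1-a)$, that is, $a=(1-h)/(2-h)$. ■

Now let $\theta$ be linear on the positive semidefinite cone $\mathbb X$. Let $\varsigma$ be the singularity degree of the constraints, that is, the least number of steps needed by facial reduction. Sturm [16] proved that $\varsigma$ is less than the order of the matrices. He also proved that, on bounded subsets of $\mathbb X$, the distance to the feasible set is $O(\|Ax-b\|^{2^{-\varsigma}})$. Hence $h\ge2^{-\varsigma}$, and under the hypotheses of Corollary 2,

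$$|\theta(x^k)-p^*|=O\Big(k^{-\frac1{2^{\varsigma+1}-1}}\Big),\qquad\|Ax^k-b\|=O\Big(k^{-\frac{2^\varsigma}{2^{\varsigma+1}-1}}\Big).\tag{30}$$

Both orders are attained, for every $\varsigma\ge1$, by a chain of constraints of the type used in [16]. For a symmetric matrix $Y=(Y_{ij})_{0\le i,j\le\varsigma}$, consider

$$\min\big\{-Y_{0\varsigma}\ \big|\ Y\succeq0,\ Y_{00}=1,\ Y_{11}=0,\ Y_{i+1,i+1}=Y_{0i}\ (1\le i<\varsigma)\big\}.$$

The inequalities $Y_{0i}^2\le Y_{00}Y_{ii}$ show that there is exactly one feasible point and that $\omega(\varepsilon)=O(\varepsilon^{2^{-\varsigma}})$. The matrix $yy^\top$ with $y=(1,\varepsilon^{1/2},\dots,\varepsilon^{2^{-\varsigma}})$ gives the matching lower bound. A multiplier would imply $\omega(\varepsilon)=O(\varepsilon)$, so none exists. Thus $h=2^{-\varsigma}$, and Sturm's two bounds show that the singularity degree is exactly $\varsigma$. No starting point and no choice of parameters in (3) improves the orders in (30) on this problem.

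### 4.2 A solvable problem with a duality gap

Consider Example 3, and put $\eta=\sqrt{\tau r\beta\gamma}$. Minimizing over $x_1$ and $x_2$ in (4) leaves

$$\min_{x_3}\big\{\max(x_3,-1)+\eta_tx_3^2\big\},\qquad\eta_t=\sqrt{\eta^2+(\tau r/t)^2}+\frac{\tau r}{2t}\to\eta.$$

Hence $x_3(t)\to-\min\{1,1/(2\eta)\}$. Moreover $x_2(t)\asymp t^{1/2}$ and $x_1(t)\asymp t^{-1/2}$, so $a=\frac12$. Theorem 3 gives

$$\theta(x^k)\to-\min\Big\{1,\ \frac1{2\sqrt{\tau r\beta\gamma}}\Big\}.$$

The problem is solvable, and both residuals in (27) tend to zero. Nevertheless, the limit is never the optimal value $0$. As the parameters range over (3), it takes every value in $[-1,0)$.

### 4.3 Other splitting methods

**Theorem 4** *Let (1) be semialgebraic and convex. Let a scheme (7) satisfy (8), with an everywhere defined, semialgebraic and Lipschitz predictor. Write $(\tilde x^k,\tilde\lambda^k)=\tilde w(z^k)$.*

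*If $F$ has a zero, the predictors converge to a saddle point and $\theta(\tilde x^k)\to p^*$. Otherwise Theorem 2 applies with $\zeta(t)=J_t(0)$, and $\tilde w(\zeta(t))$ is an escape path of the same exponent $a$. Then $\|A\tilde x^k-b\|=O(k^{a-1})$, and assertions (i)–(iii) of Theorem 3 hold for $\tilde x^k$ and this path.*

*In particular, on a feasible problem $\theta(\tilde x^k)$ has a limit in $[d^*,p^*]$.*

**Proof.** By (7), $B^\top HF(z)\in\mathcal K(\tilde w(z))$. If $F$ has a zero, then (9) and (10) show that $\{z^k\}$ is Fejér monotone and $F(z^k)\to0$. So $z^k$ converges to a zero of $F$, and we conclude as in Corollary 1.

Otherwise $\zeta$ satisfies (20). The Lipschitz property and (S2) give $\tilde w(\zeta(t))=t^a\bar w+o(t^a)$ for some $\bar w$. Since $B\tilde w(z)=z-M^{-1}F(z)$, we have $B\bar w=e$. With the residual $B^\top HF(\zeta(t))$, we therefore get

$$c_x+c_\lambda=\langle B^\top He,\bar w\rangle=|e|^2>0.$$

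Theorem 2 and the Lipschitz property give (23) for the predictors. The proof of (i)–(iii) used only (23) and the definition of an escape path, so it applies unchanged. ■

Theorem 4 covers the following methods.

- **Relaxed and multi-block DP-ALM** [3], whenever their parameters make (8) hold. Here $B=\mathbf I$, so the predictor $\mathbf I-M^{-1}F$ is Lipschitz.

- **Douglas–Rachford splitting** for $\min\{\theta_1(x_1)+\theta_2(x_2)\mid x_1-x_2=0\}$, where both functions are proper, closed, convex and semialgebraic. For a stepsize $\eta>0$, put
$$\tilde x_1=(\mathbf I+\eta\partial\theta_1)^{-1}(z),\qquad\tilde x_2=(\mathbf I+\eta\partial\theta_2)^{-1}(2\tilde x_1-z),\qquad\tilde\lambda=(z-\tilde x_1)/\eta.$$
Then (7) and (8) hold with $Bw=x_2+\eta\lambda$, $M=\mathbf I$ and $Q=H=G=\mathbf I/\eta$.

- **ADMM** with penalty $\beta$ and unit dual stepsize, for the same objective and the constraint $A_1x_1+A_2x_2=b$, where $A_1,A_2$ have full column rank. For $k\ge1$, take $z^k=\lambda^k+\beta A_2x_2^k$ and the predictor
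$$(x_1^{k+1},x_2^k,\tilde\lambda^k),\qquad\tilde\lambda^k=\lambda^k-\beta(A_1x_1^{k+1}+A_2x_2^k-b).$$
Then (7) and (8) hold with $Bw=\lambda+\beta A_2x_2$, $M=\mathbf I$ and $Q=H=G=\mathbf I/\beta$. Replacing $x_2^k$ by $x_2^{k+1}$ changes the predictor and its residual by $O(|F(z^k)|)$. Hence the conclusions also hold for the usual iterates $(x_1^{k+1},x_2^{k+1})$.

## 5 Concluding remarks

On a semialgebraic convex problem without a saddle point, the last iterate of DP-ALM follows the penalty path (4). A single exponent gives the growth of the iterates and the exact order of the steps. When the primal and dual values are finite and equal, it also gives a polynomial rate for the objective values.

The results have several limits. The constant in Theorem 1 comes from compactness and curve selection, so it is not explicit. We do not claim that the primal sequence itself converges. For infeasible problems with $a>\frac12$, we compare the objective values with the path but do not identify their limit. Finally, Lemma 3 uses algebraicity, so the proof does not cover entropy terms or the logistic losses used in [3].
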